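# Two Hops at a Time: Estimating Hop-Limited Influence Faster than Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under the independent cascade model, the influence of a seed set within two hops can be computed exactly in linear time. From three hops on the problem is #P-hard, and the sampling methods known for arbitrary networks take time proportional to $\varepsilon^{-2}$ to reach relative error $\varepsilon$. We lower this exponent for every fixed hop limit $h\ge3$, on all directed networks and for all propagation probabilities. Let $m$ be the size of the network and $r=\lceil h/2\rceil$. When standard reverse influence sampling takes time $T$, our first algorithm takes expected time $\tilde O(m+m^{1/r}T^{1-1/r}+\varepsilon^{-2})$. Our second algorithm takes time $\mathrm{poly}(m)\cdot\varepsilon^{-(2-2/r+\eta)}$ for any fixed $\eta>0$, where the degree of the polynomial depends on $h$ and $\eta$. For three and four hops, this is an almost quadratic improvement in the dependence on $\varepsilon$. Without a hop limit, the speedup applies to the contribution of the first hops, and the remainder is sampled at the usual rate.

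**Index Terms**—Social networks, influence estimation, sampling, variance reduction

## 1 Introduction

Estimating the expected size of a cascade is a basic task in the analysis of social networks. Exact evaluation is #P-hard under the independent cascade (IC) model [4], so methods with accuracy guarantees use random samples. These are either forward simulations [11, 15, 18] or reverse reachable sets [2, 9, 14].

Zhu et al. [22] reduce the number of samples by computing part of the answer exactly. Their 2-hop+ method evaluates the first hop in closed form and samples only what lies beyond it. The saving is a factor that depends on the instance, and halving the error still takes four times as long. The exact part cannot be extended much further: two hops have a closed form [20], but three hops are #P-hard [16].

We ask whether exact computation can improve the *rate* of convergence beyond the second hop. We show that it can, for any fixed number of hops. We cut the cascade into stages of two hops and sample many outcomes of each stage. One reverse search then compares all these outcomes with their exact expectation, at little more than the cost of the search itself.

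The main obstacle is that each outcome has already used the edges of a different set of nodes, so each appears to need its own reverse search. We show that one search serves them all after reweighting, and that the reweighted test has second moment at most 1 on every network.

Our contributions are as follows, with $r=\lceil h/2\rceil$.

1) We estimate the $h$-hop influence in expected time $\tilde O(m+m^{1/r}T^{1-1/r}+\varepsilon^{-2})$, where $T$ is the cost of standard reverse influence sampling (Theorem 1). Up to the additive terms, the work of $P$ passes over the network is replaced by that of $P^{1-1/r}$ passes.
2) For fixed $h$, we bring the exponent of $1/\varepsilon$ in the total running time arbitrarily close to $2-2/r$, at the price of a larger polynomial in $m$ (Theorem 2).
3) We extend the first algorithm to influence without a hop limit. The bound then has an extra term for the influence, or the variance, left after the first hops (Theorem 3).

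Section 2 gives the preliminaries. Sections 3 and 4 present the two algorithms, and Section 5 removes the hop limit. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Let $G=(V,E)$ be a simple directed graph, with $n=|V|$ and $m=|V|+|E|$. Let $I_v$ be the set of in-neighbors of $v$. Each edge $(u,v)$ is live independently with probability $p_{u,v}$, and $p_{u,v}=0$ for non-edges. For a nonempty seed set $S$, a node is active after $h$ hops if a live path of at most $h$ edges leads to it from $S$. The expected number of such nodes is $\sigma_h(S)$, and $\sigma(S)=\sigma_\infty(S)$. Put $\mu=\sigma_h(S)/n\ge1/n$.

An *$(\varepsilon,\delta)$-estimate*, for $0<\varepsilon,\delta\le1/2$, has relative error at most $\varepsilon$ with probability at least $1-\delta$. Arithmetic operations and uniform random numbers have unit cost. The notation $\tilde O$ hides factors polynomial in $h$ and $\log(m/(\varepsilon\delta))$.

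A random $h$-hop *reverse reachable (RR) set* $R$ consists of the nodes that reach a uniform node $t$ by a live path of at most $h$ edges. It meets $S$ with probability $\mu$. Define

$$\mathrm{vol}(R)=\sum_{v\in R}(1+|I_v|),\qquad \Gamma=\mathbb E[\mathrm{vol}(R)],\qquad T=\frac{\Gamma}{\varepsilon^2\mu}.\tag{1}$$

Standard reverse influence sampling (RIS) [2] gives an $(\varepsilon,\delta)$-estimate in expected time $O(T\log(1/\delta))$, using the following stopping rule.

**Lemma 1** ([7, 22])**.** *Consider independent, identically distributed variables in $[0,b]$ with positive mean. Sampling until their sum reaches a threshold of order $b\varepsilon^{-2}\log(1/\delta)$ yields an $(\varepsilon,\delta)$-estimate of the mean.*

We also use the *median trick*. If an unbiased estimator has variance at most $a^2/4$, then the median of $O(\log(1/\delta))$ independent copies has error at most $a$ with probability at least $1-\delta$.

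We may assume that $h=2r$ with $r\ge2$. If $h$ is odd, add a new node with edges of probability 1 to $S$ and make it the only seed. Its $(h+1)$-hop influence is $\sigma_h(S)+1$, which it suffices to estimate with error $\varepsilon/2$. The probes of Section 3 then stay inside $V$ and go at most $h-1$ hops, so the original $\Gamma$ still bounds their expected volume up to a constant.

## 3 Tree Sampling with Reverse Probes

### 3.1 Two-Hop Moves

The *state* of a cascade after a given number of hops is $z=(A,F)$. Here $A$ is the active set and $F\subseteq A$ contains the nodes activated in the last hop. The initial state is $(S,S)$. Let $f(z)$ be the expected fraction of nodes active after hop $h$, starting from $z$. The initial state has value $\mu$.

Write $U=V\setminus A$. For $v\in U$ and $W\subseteq U$, define

$$\pi_v=1-\prod_{u\in F}(1-p_{u,v}),\qquad q_v(W)=\prod_{w\in W}(1-p_{v,w}).$$

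A *move* $\xi=(X,Y)$ describes the next two hops. The set $X$ contains each $v\in U$ independently with probability $\pi_v$. The set $Y$ contains each edge $(v,w)$ with $v\in X$ and $w\in U$ independently with probability $p_{v,w}$.

Let $F'$ be the set of heads of edges of $Y$ that lie outside $X$, and let $C(\xi)=X\cup F'$. The move leads to the state $z\xi=(A\cup C(\xi),F')$, and $f(z)=\mathbb E_\xi f(z\xi)$.

Different nodes contribute independently to a move. Hence, for any $W\subseteq U$ and any numbers $a_v$,

$$\mathbb E_\xi\Big[\mathbf 1[C(\xi)\cap W=\emptyset]\prod_{v\in X}a_v\Big]=\prod_{v\in W}(1-\pi_v)\prod_{v\in U\setminus W}\big(1-\pi_v+\pi_va_vq_v(W)\big).\tag{2}$$

The case $W=\{t\}$ and $a_v=1$ is the two-hop formula of [20]. When two hops remain, summing it over $t\in U$ gives $f(z)$ exactly in $O(m)$ time.

### 3.2 Weighted Probes

Suppose that $d+2$ hops remain at $z$, where $d\ge1$. A *probe* at $z$ picks $t\in V$ uniformly and runs a reverse breadth first search of depth $d$ from $t$ in $G[U]$, with fresh coins. Let $W$ be the set of nodes found, and $W^\circ$ the set of those at distance at most $d-1$. If $t\in A$, both sets are empty.

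It is tempting to evaluate a move by checking whether $C(\xi)$ meets $W$. This is biased, because the probe flips the outgoing edges of $X$ a second time.

**Example 1.** *Let $U=\{v,t\}$, $\pi_v=1$, $\pi_t=0$ and $p_{v,t}=1/2$. Consider the move in which $v$ becomes active and $(v,t)$ is blocked. Then $t$ can never become active. Yet a probe from $t$ meets $C(\xi)=\{v\}$ with probability $1/2$.*

We correct the bias with a likelihood ratio. For $v\in U\setminus W$, the probe found every edge from $v$ to $W^\circ$ blocked, so $q_v(W^\circ)>0$. Define

$$c_v=\frac1{q_v(W^\circ)},\qquad g(\xi)=\begin{cases}\prod_{v\in X}c_v&\text{if }C(\xi)\cap W=\emptyset,\\0&\text{otherwise.}\end{cases}\tag{3}$$

The weight can be exponentially large. However, it is counted only when the move itself has blocked the same edges, and this cancels the growth of the second moment.

**Lemma 2.** *(a) Every move $\xi$ of positive probability satisfies*
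$$f(z\xi)=1+|A|/n-\mathbb E_{\rm probe}[g(\xi)].$$
*(b) If the move and the probe are drawn independently, then $\mathbb E[g^2]\le1$ and $\mathbb E[(1-g)^2]\le2f(z)$.*

### 3.3 Testing Many Moves with One Probe

Let $\xi_1,\dots,\xi_K$ be independent moves at $z$. Multiplying out (3) for each of them would be too slow, since many weights may be slightly larger than 1. We therefore round most weights to 1 at random. Put

$$e_v=c_v-1,\quad s=\sum_{v\in U\setminus W}\pi_v\min\{1,e_v\},\quad \kappa=\max\{1,s\},\quad \rho_v=\min\{1,\kappa e_v\}.$$

Independently for each $v\in U\setminus W$, set $\tilde c_v=1+e_v/\rho_v$ with probability $\rho_v$, and $\tilde c_v=1$ otherwise. Define $\tilde g$ as in (3), using $\tilde c_v$. The rounding does not depend on the moves.

**Lemma 3.** *Given the move and the probe, $\tilde g$ has mean $g$. For an independent move and probe, $\mathbb E[(1-\tilde g)^2]\le142f(z)$.*

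The probe reports the *discrepancy*

$$\Delta=\frac1K\sum_{i=1}^K\tilde g(\xi_i)-\mathbb E_\xi[\tilde g(\xi)].\tag{4}$$

The second term is given by (2). Only nodes of $W$ and their in-neighbors contribute factors other than 1, so it takes $O(1+\mathrm{vol}(W))$ time.

For the first term, we store at $z$ the lists $\mathcal L(v)=\{i:v\in X_i\}$ and $\mathcal L(v,w)=\{i:(v,w)\in Y_i\}$. They are built once, in $O(mK)$ time. Each probe is then evaluated as follows.

1) Visit the nodes of $W$ and their in-neighbors in $U$, in an order determined by the probe. Stop as soon as all $K$ indices are marked.
   - For $v\in W$, mark the indices in $\mathcal L(v)$.
   - For $v\notin W$, read the lists $\mathcal L(v,w)$ of the edges from $v$ into $W$ one by one, marking their indices. Leave $v$ once every index of $\mathcal L(v)$ has appeared in these lists.
2) If some index is unmarked, then for each $v$ with $\tilde c_v\ne1$, multiply the values of the indices in $\mathcal L(v)$ by $\tilde c_v$.

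Marked indices have value 0. Indices that were never touched have value 1 and are counted without being visited.

**Lemma 4.** *Once the lists are built, drawing a probe and computing $\Delta$ takes expected time $O(\Gamma+Kf(z)\log^2(2K))$. The expectation is over the moves, the probe and the rounding.*

### 3.4 Influence Estimation and Complexity Analysis

Algorithm 1 grows a tree of cascades, evaluates its leaves exactly, and uses probes to correct the sampling error of each level.

> **Algorithm 1: Tree Sampling**
>
> **Input:** $G$, $S$, $h=2r$, and integers $K,M\ge1$
> **Output:** An unbiased estimate of $\mu$
>
> 1. Grow a tree of depth $r-1$ from the state $(S,S)$. Each internal vertex $z$ gets children $z\xi_1,\dots,z\xi_K$ from independent moves, and stores their lists.
> 2. Compute $f$ at every leaf by (2). Let $Z$ be the average of these values.
> 3. For each depth $\ell=0,\dots,r-2$, repeat $M$ times: pick a uniform tree vertex of depth $\ell$, draw a probe there, and add $\Delta/M$ to $Z$.
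> 4. Return $Z$.

**Lemma 5.** *Algorithm 1 has mean $\mu$ and variance at most $142r\mu/(KM)$. Its expected running time is*
$$O\big(rmK^{r-1}+rM(\Gamma+K\mu\log^2(2K))\big).$$

Thus $M$ probes per level are as accurate as about $KM$ RR sets. Balancing the cost of the tree against that of the probes gives our first result.

**Theorem 1.** *Let $h\ge3$ be finite and $r=\lceil h/2\rceil$. For every IC network and seed set $S$, an $(\varepsilon,\delta)$-estimate of $\sigma_h(S)$ can be computed in expected time*
$$\tilde O\big(m+m^{1/r}T^{1-1/r}+\varepsilon^{-2}\big),$$
*where $T$ is defined in (1). Neither $\mu$ nor $\Gamma$ has to be known.*

**Comparison with Previous Work.** The time bounds of RIS [2], SKIS [14], SUBSIM [9] and 2-hop+ [22] are all of the form $\varepsilon^{-2}$ times a factor that depends on the instance and can be as large as $m$ or more (see [22, Table 2]). In Theorem 1, the instance-dependent factor multiplies only $\varepsilon^{-2+2/r}$. Our probes do read all incoming edges of $W$, whereas SUBSIM and 2-hop+ skip blocked edges. Those methods can therefore be faster at moderate accuracy.

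## 4 Product Rules for Higher Accuracy

The term $\varepsilon^{-2}$ in Theorem 1 comes from touching sampled moves one by one. To remove it, we replace the independent moves by a signed combination of Cartesian products. A probe can be summed over such a product one factor at a time.

### 4.1 Construction

Let $\nu=\nu_1\otimes\dots\otimes\nu_b$ be the law of $b\le m$ independent bits, and let $\nu_{>a}$ be the law of bits $a+1,\dots,b$. For a signed measure $Q$, write $\langle Q,g\rangle$ for the integral of $g$.

Fix integers $j,N\ge1$. For each $a=0,\dots,b-1$, draw an independent batch $\xi^{a,1},\dots,\xi^{a,N}$ of independent samples from $\nu_{>a}$. Let $P_{a,a'}$ be the empirical law of bits $a+1,\dots,a'$ in this batch, with $P_{a,a}$ the unit mass on the empty string. For $a<a'$, put

$$D_{a,a'}=P_{a,a'-1}\otimes\nu_{a'}-P_{a,a'}.$$

This is the effect of integrating bit $a'$ exactly instead of sampling it. Telescoping gives

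$$\nu_{>a}=P_{a,b}+\sum_{a'=a+1}^{b}D_{a,a'}\otimes\nu_{>a'}.\tag{5}$$

We expand $\nu$ by $j$ rounds of (5) and drop the terms that contain $j$ factors $D$. The result is the *product rule*

$$Q=\sum_{k=0}^{j-1}\ \sum_{0=a_0<\dots<a_k\le b}D_{a_0,a_1}\otimes\dots\otimes D_{a_{k-1},a_k}\otimes P_{a_k,b}.\tag{6}$$

**Lemma 6.** *Let $\Lambda=(2m+1)^{j-1}$.*

*(a) $Q$ can be listed as at most $\Lambda N^j$ weighted strings in the support of $\nu$. The weights sum to 1, and their absolute values sum to at most $\Lambda$.*

*(b) Every fixed function $g$ satisfies $\mathbb E[\langle Q-\nu,g\rangle^2]\le m^jN^{-j}\langle\nu,g^2\rangle$.*

*(c) Suppose that $g(\xi)=u^{\top}B_1(\xi_1)\cdots B_b(\xi_b)u'$, where $\xi_i$ is the $i$-th bit and the vectors $u,u'$ and the $2\times2$ matrices $B_i(0),B_i(1)$ are given. Then $\langle Q,g\rangle$ can be computed in $m^{O(j)}N$ time.*

Up to polynomial factors in $m$, the rule is as accurate as $N^j$ samples, but it evaluates the functions in (c) at the cost of $N$ samples.

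### 4.2 Influence Estimation by Product Rules

A move is determined by at most $m$ independent bits, and the test (3) has the form required in Lemma 6(c). We can therefore use product rules at the vertices of the tree.

**Theorem 2.** *Let $h\ge3$ and $j\ge1$ be integers and $r=\lceil h/2\rceil$. For every IC network and seed set $S$, an $(\varepsilon,\delta)$-estimate of $\sigma_h(S)$ can be computed in time*
$$m^{O(jr)}\,\varepsilon^{-(2-2/r+1/j)}\log(1/\delta).$$

**TABLE 1:** Exponent of $1/\varepsilon$ in the running time, with a polynomial factor in $m$.

| Hop limit $h$ | 3, 4 | 5, 6 | 7, 8 | any fixed $h\ge3$ |
|---|---|---|---|---|
| Independent samples | 2 | 2 | 2 | 2 |
| Theorem 2, any fixed $\eta>0$ | $1+\eta$ | $4/3+\eta$ | $3/2+\eta$ | $2-2/\lceil h/2\rceil+\eta$ |

For sufficiently influential seed sets, the two theorems combine into a bound that is nearly linear in $m$.

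**Corollary 1.** *Fix $h\ge3$, and suppose that $\sigma_h(S)\ge\frac1m\sum_v(1+|I_v|)\sigma_h(\{v\})$. Then an $(\varepsilon,\delta)$-estimate of $\sigma_h(S)$ takes expected time $\tilde O(m\varepsilon^{-2+2/r})$ when $\varepsilon\ge m^{-r/2}$. For all $\varepsilon$, it takes expected time $\tilde O(m\varepsilon^{-2+c})$, where $c>0$ depends only on $h$.*

The hypothesis holds whenever $S$ is at least as influential as the best single node.

**Remark.** The exponent is unlikely to be arbitrarily small. For a bipartite graph with $k$ nodes and $I$ independent sets, the reduction in [16, Theorem 2.1] gives a network whose 3-hop influence is a known number minus $I/2^k$. An estimator running in time $\mathrm{poly}(m)\varepsilon^{-c}$ would therefore find $I$ exactly in randomized time $\mathrm{poly}(k)2^{ck}$.

## 5 Influence without a Hop Limit

In this section, $\mu$, $\Gamma$ and $T$ are defined by (1) with $h=\infty$, and $\tilde O$ hides factors polynomial in $r$ in place of $h$. Let $\tau_k=1-\sigma_k(S)/\sigma(S)$ be the share of the influence that lies beyond hop $k$. Let $\mathcal V_k$ be the expected conditional variance of the final cascade size, given the state after hop $k$.

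**Theorem 3.** *Let $r\ge2$. For every IC network and seed set $S$, an $(\varepsilon,\delta)$-estimate of $\sigma(S)$ can be computed in expected time*
$$\tilde O\big(m+m^{1/r}T^{1-1/r}+\varepsilon^{-2}+(\tau_{2r}+\varepsilon)T\big).$$
*If a positive number $\gamma\ge\mathcal V_{2r-2}/\sigma(S)^2$ is given, the last term can be replaced by $\varepsilon^2T+m\gamma\varepsilon^{-2}$.*

The first bound suits the situation that motivates [22], in which later hops add little influence. The second also covers long cascades whose size is largely decided in the first hops. Neither improves the exponent 2 on every network.

## 6 Related Work

Kempe et al. [11] estimated influence by simulation, and Borgs et al. [2] introduced RIS. Nguyen et al. [14, 15] and Zhu et al. [22] discard samples whose contribution is known exactly. Guo et al. [9] and Zhu et al. [22] reduce the cost of each sample. Tang et al. [20] gave the two-hop formula, and Sadeh et al. [18] bounded the variance of hop-limited cascades. Recent work gives almost linear time influence maximization [19, 21] and a randomized approximation scheme for two-terminal reliability [8]. These results do not lower the exponent of $1/\varepsilon$ below 2. To our knowledge, Theorem 2 is the first to do so for $h\ge3$ on arbitrary networks.

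The closest work in aim is on subquadratic approximate counting [1, 5]. Chen et al. [5] simulate $N$ runs of a sampler in time $N^{1-c}$ when its stopping time has a geometric tail, with $c$ depending on the decay rate. An $h$-hop cascade in a network of unbounded degree has no such uniform rate, since it may flip $\Omega(m)$ coins in every run.

Several ingredients come from other areas. Random simulation trees appear in [3], martingale corrections in [10], and the combination of forward and reverse searches in [13]. Kuntz et al. [12] study estimators on Cartesian products of samples and their fast evaluation on product functions. Iterating a telescoping identity to get a more accurate signed distribution, as in (6), resembles error reduction for weighted pseudorandom generators [6, 17]. The main new ingredients here are the weighted probe, its second-moment bound, and its evaluation on many moves at once.

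## 7 Conclusion

We have shown that the exact two-hop formula improves the convergence rate of influence estimation for every fixed hop limit. The results are theoretical, and the polynomial factor in Theorem 2 is large. It remains open whether $\sigma(S)$, with no hop limit, can be estimated on every IC network in time $\mathrm{poly}(m)\varepsilon^{-2+c}$ for an absolute constant $c>0$.

## Appendix A: Proofs

### Proof of Lemma 2

If $t\in A$, then $g=1$. Fix $t\in U$. Describe a search by its sequence of layers $\mathbf w=(W_0,\dots,W_d)$, which determines $W$ and $W^\circ$. Let $\Pr_U[\mathbf w]$ be its probability in $G[U]$.

Suppose that the layers avoid $X$. The search in $G[U]$ produces $\mathbf w$ exactly when the search in $G[U\setminus X]$ produces $\mathbf w$ and all edges from $X$ to $W^\circ$ are blocked. These two events involve disjoint edges, so

$$\Pr\nolimits_U[\mathbf w]=\Pr\nolimits_{U\setminus X}[\mathbf w]\prod_{v\in X}q_v(W^\circ).\tag{7}$$

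*(a)* We show that $\mathbb E[g(\xi)\mid t]$ is the probability that $t$ stays inactive, starting from $z\xi$. If $t\in C(\xi)$, both are zero.

Otherwise, $t$ stays inactive exactly when a depth-$d$ search from $t$ in $G[U\setminus X]$ misses $F'$. Indeed, a live path from $F'$ to $t$ can be shortened to start at its last node in $F'$, and it then uses only edges that the cascade has not examined.

Consider any $\mathbf w$ with $W\cap C(\xi)=\emptyset$. The move has blocked all edges from $X$ to $W$. Since the move has positive probability, $q_v(W^\circ)\ge q_v(W)>0$ for all $v\in X$. By (7), $\Pr_U[\mathbf w]\,g(\xi)=\Pr_{U\setminus X}[\mathbf w]$. Summing over these $\mathbf w$ proves the claim.

Averaging over $t\in V$ gives $\mathbb E[g(\xi)]=|A|/n+1-f(z\xi)$.

*(b)* Fix $t\in U$ and $X$. If $t\in X$, then $g=0$. Otherwise, given layers that avoid $X$, the edges of $Y$ miss $W$ with probability $\prod_{v\in X}q_v(W)$. Summing over the layer sequences that avoid $X$ and have $\Pr_U[\mathbf w]>0$,

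$$\mathbb E[g^2\mid t,X]=\sum_{\mathbf w}\Pr\nolimits_U[\mathbf w]\prod_{v\in X}\frac{q_v(W)}{q_v(W^\circ)^2}=\sum_{\mathbf w}\Pr\nolimits_{U\setminus X}[\mathbf w]\prod_{v\in X}\frac{q_v(W)}{q_v(W^\circ)}\le1.$$

Hence $\mathbb E[g^2]\le1$. By (a), $\mathbb E[(1-g)^2]\le2-2\mathbb E[g]=2(f(z)-|A|/n)\le2f(z)$. ∎

### Proof of Lemma 3

The first claim holds because the $\tilde c_v$ are independent with means $c_v$.

Fix the probe. Put $x_v=\pi_v$ for $v\in W$ and $x_v=\pi_v(1-q_v(W))$ for $v\in U\setminus W$. Let $H=\Pr_\xi[C(\xi)\cap W\ne\emptyset]$. By (2), $1-H=\prod_v(1-x_v)$. For $v\notin W$,

$$\min\{1,e_v\}\le\frac{2e_v}{1+e_v}=2(1-q_v(W^\circ))\le2(1-q_v(W)),$$

so $s\le2\sum_vx_v$. We have $1-\mathrm e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$. Also $g=0$ whenever $C(\xi)$ meets $W$. Therefore

$$1-H\le \mathrm e^{-s/2},\qquad\min\{1,s\}\le4H,\qquad\mathbb E[H]\le\mathbb E[(1-g)^2]\le2f(z).\tag{8}$$

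Let $J$ and $\tilde J$ be the second moments of $g$ and $\tilde g$ given the probe. They are given by (2) with $a_v=c_v^2$ and $a_v=c_v^2+\mathrm{Var}[\tilde c_v]$, respectively.

The factors for $v$ differ only if $0<\rho_v<1$. In that case $e_v<1$ and $\mathrm{Var}[\tilde c_v]\le e_v/\kappa$. Put $y=c_v^2q_v(W)$. Then $q_v(W)\le y\le c_v<2$. The factor of $v$ in $J$ is $1-\pi_v+\pi_vy\ge y/2$, and its factor in $\tilde J$ is larger by at most $\pi_vye_v/\kappa$. Hence

$$\tilde J\le J\prod_{v:\,0<\rho_v<1}\Big(1+\frac{2\pi_ve_v}{\kappa}\Big)\le J\mathrm e^{2\min\{1,s\}}\le J\big(1+7\min\{1,s\}\big).$$

Since $g^2\le2+2(1-g)^2$, Lemma 2 and (8) give

$$\mathbb E[J\min\{1,s\}]\le2\mathbb E[\min\{1,s\}]+2\mathbb E[(1-g)^2]\le20f(z).$$

Finally, $\mathbb E[(1-\tilde g)^2]=\mathbb E[(1-g)^2]+\mathbb E[\tilde J-J]\le142f(z)$. ∎

### Proof of Lemma 4

With the same root and coins, $W$ is contained in the $h$-hop RR set. So the work other than reading list entries has expectation $O(\Gamma)$. We use scratch arrays and reset only the entries touched. It remains to count the entries read. Fix the probe and put $\lambda=\ln K+2$.

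We first bound a general scan. Suppose that each of at most $K$ items lies in list $i$ with probability $y_i$, independently over $i$. The lists are read in order until every item has appeared. With $S_i=y_1+\dots+y_i$, list $i$ is read with probability at most $\min\{1,K\mathrm e^{-S_{i-1}}\}$. On the interval $[S_{i-1},S_i]$, this is at most $\min\{1,K\mathrm e^{1-x}\}$, whose integral over $x\ge0$ is $\lambda$. Therefore

$$\sum_iy_i\Pr[\text{list }i\text{ is read}]\le\min\Big\{\sum_iy_i,\ \lambda\Big\}\le2\lambda\Big(1-\prod_i(1-y_i)\Big).\tag{9}$$

Whether list $i$ is read is independent of its contents.

*Step 1.* For $v\notin W$, condition on $\mathcal L(v)$ and apply (9) to the lists $\mathcal L(v,w)$. At most $2\lambda|\mathcal L(v)|(1-q_v(W))$ entries are read in expectation. Thus visiting $v$ costs at most $2\lambda Kx_v$ in expectation. The same bound holds for $v\in W$.

Node $v$ marks a given index with probability $x_v$, and its lists are independent of those of other nodes. Applying (9) to the sequence of nodes bounds the expected total by $4\lambda^2KH$.

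*Step 2.* Conditioning on $v\in X_i$ does not increase the probability that any index stays unmarked. By (8), Step 2 is then executed with probability at most $\min\{1,K\mathrm e^{-s/2}\}$. Since $\rho_v\le\kappa\min\{1,e_v\}$, the expected number of entries read is at most

$$K\sum_v\pi_v\rho_v\min\{1,K\mathrm e^{-s/2}\}\le K\kappa s\min\{1,K\mathrm e^{-s/2}\}.$$

This is at most $Ks$ when $s\le1$, and $O(K\lambda^2)$ when $s>1$. By (8), it is $O(K\lambda^2H)$ in both cases. The lemma follows from $\mathbb E[H]\le2f(z)$. ∎

### Proof of Lemma 5

Condition on the tree. By Lemmas 2(a) and 3, a probe at $z$ has

$$\mathbb E[\Delta]=f(z)-\frac1K\sum_if(z\xi_i).$$

So the correction at depth $\ell$ has mean equal to the average of $f$ at depth $\ell$ minus its average at depth $\ell+1$. These terms telescope, and $\mathbb E[Z\mid\text{tree}]=\mu$ for every tree.

The probes are independent given the tree. Hence $\mathrm{Var}[Z]\le\frac1M\sum_\ell\mathbb E[\Delta_\ell^2]$, where $\Delta_\ell$ is one discrepancy at depth $\ell$.

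Now condition only on the chosen state $z$, its probe and the rounding. The $K$ moves at $z$ are still independent, so $\Delta_\ell$ has mean zero and variance $\mathrm{Var}_\xi[\tilde g]/K$. A uniform vertex of depth $\ell$ is distributed as the state after $2\ell$ hops, so $\mathbb E[f(z)]=\mu$. Lemma 3 gives $\mathbb E[\Delta_\ell^2]\le142\mu/K$.

The tree has at most $rK^{r-1}$ vertices, and each costs $O(m)$ to generate, record and evaluate. Lemma 4 bounds the cost of the probes. ∎

### Proof of Theorem 1

Let $\delta'$ be a failure probability to be fixed below. Apply Lemma 1 with error $1/2$ to $\mathrm{vol}(R)\in[1,m]$. An RR set costs $O(\mathrm{vol}(R))$, so in time $O(m\log(1/\delta'))$ we get $\hat\Gamma$ within a factor 2 of $\Gamma$. Clip $\hat\Gamma$ to $[1,m]$.

For $\Theta\ge1$, let $\mathrm{Est}(\Theta)$ be the median of $O(\log(1/\delta'))$ runs of Algorithm 1 with

$$K=\max\{1,\lfloor(\Theta\hat\Gamma/m)^{1/r}\rfloor\},\qquad M=\lceil568r\Theta/K\rceil.$$

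Each run has variance at most $\mu/(4\Theta)$. So $|\mathrm{Est}(\Theta)-\mu|\le\sqrt{\mu/\Theta}$ with probability at least $1-\delta'$. By Lemma 5, the expected time is

$$\tilde O\big(m+m^{1/r}(\Theta\Gamma)^{1-1/r}+\Theta\mu\big).\tag{10}$$

Try $u=1,\frac12,\frac14,\dots$, and stop when $\mathrm{Est}(16/u)\ge u$ or $u\le1/(2n)$. Suppose that all calls meet their error bound $\sqrt{\mu u}/4$. Then the search continues when $u>2\mu$ and stops when $u\le\mu/2$. It therefore ends with $\mu/4<u\le2\mu$.

Return $n\cdot\mathrm{Est}(2/(\varepsilon^2u))$. Its relative error is at most $\varepsilon$. All calls have $\Theta=O(1/(\varepsilon^2\mu))$, so (10) gives the stated time.

There are $O(\log(2n))$ calls. If some call fails, the bounds on $\hat\Gamma$ and $u$ ensure that the expected cost of later calls grows by at most a factor $O(m^2)$. Taking $\delta'$ to be a small enough multiple of $\delta/m^3$ controls both the failure probability and the expected time. ∎

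### Proof of Lemma 6

*(a)* The measure $D_{a,a'}$ is an average of $N$ terms. Each term fixes bits $a+1,\dots,a'-1$ to sampled values, and applies $\nu_{a'}$ minus a sampled point mass to bit $a'$. So $D_{a,a'}$ has at most $2N$ atoms, total weight 0 and absolute weight at most 2.

A term of (6) with $k$ factors $D$ thus has at most $2^kN^{k+1}$ atoms and absolute weight at most $2^k$. There are at most $m^k$ such terms, and $\sum_{k<j}(2m)^k\le\Lambda$. Only the term with $k=0$ has nonzero total weight, and that weight is 1.

*(b)* By (5),

$$\langle\nu-Q,g\rangle=\sum_{0=a_0<\dots<a_j\le b}\big\langle D_{a_0,a_1}\otimes\dots\otimes D_{a_{j-1},a_j}\otimes\nu_{>a_j},\,g\big\rangle.$$

Let $\mathsf E_i$ denote averaging over bit $i$. For $\mathbf a=(a_1,\dots,a_j)$, put

$$g_{\mathbf a}=\prod_{l=1}^j(\mathsf E_{a_l}-\mathrm{Id})\prod_{i>a_j}\mathsf E_i\ g.$$

Up to sign, these operators are commuting orthogonal projections of $L^2(\nu)$. So $\langle\nu,g_{\mathbf a}^2\rangle\le\langle\nu,g^2\rangle$, and $g_{\mathbf a}$ has mean zero in each bit $a_l$.

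The term for $\mathbf a$ equals $N^{-j}\sum_{\mathbf i}Y_{\mathbf a,\mathbf i}$, with $\mathbf i\in\{1,\dots,N\}^j$. Here $Y_{\mathbf a,\mathbf i}$ is $g_{\mathbf a}$ evaluated on the string whose bits in $(a_{l-1},a_l]$ come from the sample $\xi^{a_{l-1},i_l}$. These bits are independent and have the correct laws, so $\mathbb E[Y_{\mathbf a,\mathbf i}^2]\le\langle\nu,g^2\rangle$.

Two distinct variables $Y_{\mathbf a,\mathbf i}$ and $Y_{\mathbf a',\mathbf i'}$ are orthogonal. To see this, choose $l$ as follows.

- If $\mathbf a=\mathbf a'$, take $l$ with $i_l\ne i'_l$.
- Otherwise take the first $l$ with $a_l\ne a'_l$, and assume by symmetry that $a_l>a'_l$.

In both cases $Y_{\mathbf a',\mathbf i'}$ does not depend on bit $a_l$ of $\xi^{a_{l-1},i_l}$, while $Y_{\mathbf a,\mathbf i}$ has mean zero in that bit. There are at most $m^jN^j$ variables, each with coefficient $N^{-j}$, which proves (b).

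*(c)* For each $a<a'$, integrate the matrix $B_{a+1}(\xi_{a+1})\cdots B_{a'}(\xi_{a'})$ against $P_{a,a'}$ and against $D_{a,a'}$. Extending products one factor at a time, this takes $O(m^2N)$ time in total. Each term of (6) is then a product of at most $j$ of these matrices. ∎

### Proof of Theorem 2

*Encoding.* At a state $z$, list the nodes $v\in U$. For each, write a bit that is 1 with probability $\pi_v$, followed by one bit for each edge $(v,w)$ of $G[U]$ that is 1 with probability $p_{v,w}$. These at most $m$ bits determine a move. Edge bits are ignored when the node bit is 0.

The test (3) can be computed by reading the bits in order and remembering only the latest node bit.

- A node bit 1 for $v$ contributes the factor $0$ if $v\in W$, and $c_v$ otherwise.
- An edge bit 1 for $(v,w)$ contributes the factor $0$ if $w\in W$ and the remembered bit is 1.
- All other factors are 1.

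This is a product of $2\times2$ matrices as in Lemma 6(c). No rounding of weights is used.

*Estimator.* Grow a tree of depth $r-1$ with an independent product rule $Q_z$ at each internal vertex $z$. Let $\nu_z$ be the law of the bits at $z$. The root has weight 1. An atom $\xi$ of $Q_z$ with weight $\alpha$ gives a child $z\xi$ of weight $\omega(z\xi)=\alpha\,\omega(z)$.

Put $\Delta_z=\langle Q_z-\nu_z,g\rangle$ for a probe at $z$. By (2) and Lemma 6(c), it can be computed in $m^{O(j)}N$ time. The atoms are moves of positive probability and their weights sum to 1, so Lemma 2(a) gives

$$\mathbb E_{\rm probe}[\Delta_z]=f(z)-\langle Q_z,\ \xi\mapsto f(z\xi)\rangle.$$

Telescoping shows that, for every tree,

$$\mu=\sum_{z\text{ leaf}}\omega(z)f(z)+\sum_{z\text{ internal}}\omega(z)\,\mathbb E_{\rm probe}[\Delta_z].$$

We compute the first sum exactly. At depth $\ell$, let $\Omega_\ell\le\Lambda^\ell$ be the total absolute weight. Choose $z$ with probability $|\omega(z)|/\Omega_\ell$ by the alias method, draw a probe, and report $\Omega_\ell\,\mathrm{sign}(\omega(z))\Delta_z$. Averaging $M$ reports at each depth and adding the averages estimates the second sum without bias.

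*Variance.* The choice of $z$ depends only on rules at smaller depths. Given $z$, the rule $Q_z$ is independent of the probe. By Lemmas 6(b) and 2(b), each report has second moment at most $\Lambda^{2r}m^jN^{-j}$. The estimator has mean $\mu$ given the tree, so with

$$M=\lceil4rn^2\Lambda^{2r}m^j\varepsilon^{-2}N^{-j}\rceil$$

its variance is at most $\varepsilon^2/(4n^2)\le\varepsilon^2\mu^2/4$. The median trick gives an $(\varepsilon,\delta)$-estimate.

*Time.* The tree has at most $r(\Lambda N^j)^{r-1}$ vertices. One run therefore takes time $m^{O(jr)}\big(N^{j(r-1)}+\varepsilon^{-2}N^{1-j}\big)$. For $N=\lceil\varepsilon^{-2/(jr-1)}\rceil$, the second term in the parentheses is at most the first. The resulting exponent of $1/\varepsilon$ is

$$\frac{2j(r-1)}{jr-1}=2-\frac2r+\frac{2(r-1)}{r(jr-1)}\le2-\frac2r+\frac1j.\qquad∎$$

### Proof of Corollary 1

We have $n\Gamma=\sum_v(1+|I_v|)\sigma_h(\{v\})$, so the hypothesis gives $T\le m\varepsilon^{-2}$. Theorem 1 then takes time $\tilde O(m\varepsilon^{-2+2/r}+\varepsilon^{-2})$, which proves the first claim.

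Theorem 2 with $j=r$ takes time $\tilde O(m^k\varepsilon^{-2+1/r})$ for some $k=k(h)$. Put $c=1/(r(k+1))$. If $\varepsilon^{-c}\le m$, use Theorem 1, since then $\varepsilon^{-2}\le m\varepsilon^{-2+c}$. Otherwise use Theorem 2, since then $m^k\varepsilon^{-2+1/r}\le\varepsilon^{-2+c}$. ∎

### Proof of Theorem 3

By RIS with Lemma 1, find $\hat\mu\in[\mu/2,3\mu/2]$ in expected time $\tilde O(\Gamma/\mu)=\tilde O(\varepsilon^2T)$. Clip it to $[1/n,1]$.

*First bound.* Run $\mathrm{Est}(6/(\varepsilon^2\hat\mu))$ with hop limit $2r$. It estimates $\sigma_{2r}(S)/n$ within $\varepsilon\mu/2$. A hop limit can only decrease $\mu$ and $\Gamma$, so (10) gives the first three terms of the running time.

The remainder $\beta=\tau_{2r}\mu$ is the probability that the live distance from $S$ to a uniform node is finite and exceeds $2r$. One reverse search decides this event at expected cost $O(\Gamma)$. Put $a=\varepsilon\hat\mu/3\le\varepsilon\mu/2$.

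By Chernoff bounds, $\tilde O(1/a)$ searches give a frequency $\hat\beta$ with $\beta/2-a\le\hat\beta\le2\beta+a$. Then $\bar\beta=2(\hat\beta+a)$ satisfies $\max\{\beta,a\}\le\bar\beta=O(\beta+a)$. By Bernstein's inequality, $\tilde O(\bar\beta/a^2)$ fresh searches estimate $\beta$ within $a$. All these searches cost $\tilde O(\Gamma(\beta+a)/a^2)=\tilde O((\tau_{2r}+\varepsilon)T)$. The sum of the two estimates is within $\varepsilon\mu$ of $\mu$.

*Second bound.* Let $f(z)$ be the expected final fraction of active nodes, and give every probe depth $d=n$. The proofs of Lemmas 2–4 apply unchanged. Run Algorithm 1 with the parameters of $\mathrm{Est}(3/(\varepsilon^2\hat\mu))$, but replace the exact value at each leaf by the average of $\lceil8\gamma\varepsilon^{-2}K^{1-r}\rceil$ independent forward simulations from that leaf.

The estimator still has mean $\mu$ given the tree. As in Lemma 5, the probes contribute variance at most $\varepsilon^2\mu^2/8$. Each leaf is distributed as the state after $2r-2$ hops, and there are at least $8\gamma\varepsilon^{-2}$ simulations in total. They contribute variance at most $\mathcal V_{2r-2}\,\varepsilon^2/(8\gamma n^2)\le\varepsilon^2\mu^2/8$, and cost $O(mK^{r-1}+m\gamma\varepsilon^{-2})$. The median trick completes the estimate.

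In both cases, a failed preliminary estimate increases the expected time by a factor at most polynomial in $m/\varepsilon$. Giving each step failure probability $\delta/\mathrm{poly}(m/\varepsilon)$ proves the theorem. ∎
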